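# A k×k Submatrix Core Explains a Worst-Case Fraction Θ(k^{-2/5}) of a Matrix of Nonnegative Rank k

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-separable nonnegative matrix factorization (CoS-NMF), introduced by Pan and Ng, approximates a nonnegative matrix $M$ by $P_1SP_2$, where the core $S$ is a submatrix of $M$. In their experiments $P_1$ and $P_2$ are arbitrary nonnegative matrices, and a $k\times k$ core fits document data almost as well as NMF of rank $k$. We determine how much of this survives in the worst case. We construct positive matrices with at most $k$ columns for which every core of size polynomial in $k$ explains only an $O(k^{-2/5})$ fraction of $\|M\|_F^2$. The exponent is sharp: with arbitrary nonnegative factors, every matrix of nonnegative rank at most $k$ has a core of size at most $k\times k$ that explains an $\Omega(k^{-2/5})$ fraction. For general nonnegative data, such a core retains an $\Omega(k^{-4/9})$ fraction of what NMF explains. This improves to $\Omega(k^{-2/5})$ when an optimal NMF has spectral norm $O(\|M\|_2)$. When the factors must contain identity blocks, we prove that $k^{-2/5}$ is the sharp order for matrices with at most $k$ columns.

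## 1 Introduction

Nonnegative matrix factorization (NMF) approximates $M\in\mathbb R_+^{m\times n}$ by a sum of $k$ nonnegative rank-one matrices. The problem is NP-hard [1], and its factors need not resemble any part of the data. Separable NMF addresses both points by taking one factor from the columns of $M$ [2, 3]. Pan and Ng [4] select rows and columns together:
$$M\approx P_1\,M(\mathcal K_1,\mathcal K_2)\,P_2,\qquad P_1,P_2\ge0. \tag{1}$$

Their definition of a co-separable matrix also imposes the *identity constraints* $P_1(\mathcal K_1,:)=I$ and $P_2(:,\mathcal K_2)=I$. When they compute the factors and measure the fit, they require only nonnegativity [4, Sections 4.2 and 5.1]. We call such factors *free*.

Pan and Ng prove that a nonnegative matrix of rank $k\le2$ has an exact $k\times k$ core [4, Properties 5 and 6]. They also show that an exact rectangular core cannot always be shrunk to a square one [4, Remark 2]. On document data, however, $k\times k$ cores reach an average relative approximation of 34.04%, against 35.58% for NMF [4, Table 1]. We ask how well a core can be guaranteed to fit.

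**Definition 1.** The *energy* of $M$ explained by a matrix $Y$ is $\|M\|_F^2-\|M-Y\|_F^2$.

- $N_k(M)$ is its maximum over matrices $Y$ of nonnegative rank at most $k$. A maximizer is called an *optimal NMF*.
- $C_{r_1,r_2}(M)$ is its supremum over matrices of the form (1) with free factors, $|\mathcal K_1|\le r_1$ and $|\mathcal K_2|\le r_2$. We write $C_k=C_{k,k}$.
- $C_k^{\rm id}(M)$ is defined like $C_k(M)$, with the identity constraints added.

If $Y$ explains a fraction $\varphi\ge0$ of $\|M\|_F^2$, its relative approximation in the sense of [4] is $1-\sqrt{1-\varphi}\in[\varphi/2,\varphi]$. Our bounds therefore apply to that score up to a factor of two.

Throughout, $M\ne0$, and $\lesssim$ and $\gtrsim$ hide absolute constants. Inequalities between matrices are entrywise, except for the semidefinite order $\preceq$.

A leading singular pair of $M$ can be chosen nonnegative, and any positive entry can serve as a $1\times1$ core. With the Eckart–Young theorem, this gives the elementary bounds
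$$N_k(M)/k\le\|M\|_2^2\le C_k(M)\le N_k(M). \tag{2}$$
We show that the worst ratio $C_k/N_k$ has order exactly $k^{-2/5}$ on matrices of nonnegative rank at most $k$. On all nonnegative matrices its order lies between $k^{-4/9}$ and $k^{-2/5}$. The results concern the best possible core, so the negative one limits every selection algorithm. We have not optimized the constants.

### 1.1 Related Problems

The closest earlier results are the exact statements of [4] recalled above. Chen, Huang and Wei [5] extend co-separability to tensors and relate it to t-CUR sampling. We know of no published worst-case comparison of $C_k$ with $N_k$.

Robustness results for separable NMF [2, 3] assume that the input is close to the model. Blum, Har-Peled and Raichel [6] approximate a convex hull by a few data points and compete with the best such subset. Here the benchmark is unrestricted NMF.

With signed coefficients, $k$ columns give squared error at most $k+1$ times that of the rank-$k$ SVD [7], and so reproduce a matrix of rank $k$ exactly. The loss in our example is caused by nonnegativity.

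Our proofs borrow several standard ideas. Sampling by squared length and sampled matrix products come from [8, 9]. Weighting by Perron vectors is the classical Schur test. Extracting a submatrix that behaves like an identity, and decoupling by a random partition, come from the work of Bourgain and Tzafriri on restricted invertibility [10]; see [11] for the stable-rank form. Those theorems do not apply directly, because inverting a submatrix introduces negative coefficients.

### 1.2 The Outline

In Section 2, we construct matrices with no good core. In Section 3, we analyze a randomly sampled core, prove the guarantees for free factors, and treat the identity constraints. In Section 4, we compare with separable NMF, generalized separable NMF and CUR.

## 2 Matrices without a Good Core

**Example 1.** Let $q\ge2$ and $d\ge1$ be integers, and put $n=dq^5$ and $p=q^{-2}$. Index the rows of $M$ by all $\omega\in\{1,\dots,q^2\}^n$. Let $M(\omega,j)=1$ if $\omega_j=1$, and $M(\omega,j)=p$ otherwise. A uniformly random row is
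$$x=p\mathbf 1+(1-p)\chi,$$
where $\chi$ has independent Bernoulli($p$) entries.

The following heuristic explains the parameters when $d=1$. A rank-one fit explains a fraction of about $p$. Alternatively, a core can imitate the identity on $\ell$ columns and explain about $\ell/n$. Its background entries $p$ cannot be cancelled, and they overwhelm the signal once $\ell$ exceeds $p^{-3/2}$. The two fractions agree when $p=n^{-2/5}$. The proof below covers all cores and all factors.

**Property 1 (Lower Bound on the Loss).** For all integers $1\le d\le k$, there is a positive matrix $M$ with at most $k$ columns such that, for every $r_1\ge1$,
$$C_{r_1,k}(M)\lesssim\Big(\frac dk\Big)^{2/5}\Big(1+\frac{\ln r_1}{d\ln(2k/d)}\Big)^2\|M\|_F^2 .$$

*Proof.* The claim is trivial if $k/d<32$. Otherwise take Example 1 with $q=\lfloor(k/d)^{1/5}\rfloor$.

Fix $Y=P_1SP_2\ne0$, where the core $S$ has at most $r_1$ rows. Let $y$ be the vector of column sums of $P_2$. Rescale the factors so that $\|y\|=1$, and order the columns so that $y$ is nonincreasing. Then $y_j\le j^{-1/2}$.

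Let $g_1,g_2,\dots$ be the rows of $SP_2$, and let $\mathcal Z$ be their convex hull. All entries of $S$ lie in $[p,1]$, so every $z\in\mathcal Z$ satisfies
$$py\le z\le y,\qquad \|z\|\ge p. \tag{3}$$
Each row of $Y$ is a multiple of some $z\in\mathcal Z$. The energy explained in a row $x$ of $M$ is therefore at most $\phi(x)^2$, where
$$\phi(x)=\max_{z\in\mathcal Z}\frac{\langle x,z\rangle}{\|z\|}.$$
We bound the root mean square of $\phi(x)$ for a random row, using $x\le p\mathbf 1+\chi$.

Let $T$ be a set of coordinates on which $y_j\le\eta$, and let $s>0$. Put
$$X_i=\frac s\eta\sum_{j\in T}(\chi_j-pe^s)\,g_i(j),\qquad X=\max\{0,\max_iX_i\}.$$
For $0\le t\le s$ we have $\mathbb Ee^{t\chi_j}\le\exp(p(e^t-1))\le\exp(pe^st)$. Hence $\mathbb Ee^{X_i}\le1$. Markov's inequality and a union bound give $\Pr(X>\ln r_1+u)\le e^{-u}$ for $u\ge0$, so
$$(\mathbb EX^2)^{1/2}\le\Lambda:=\ln r_1+2.$$
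By convexity, Cauchy–Schwarz and (3), every $z\in\mathcal Z$ satisfies
$$\frac1{\|z\|}\sum_{j\in T}\chi_jz_j\le pe^s\sqrt{|T|}+\frac{\eta X}{sp}. \tag{4}$$

We split $\langle p\mathbf 1+\chi,z\rangle/\|z\|$ into four parts. For each, we bound the root mean square of its maximum over $\mathcal Z$.

- The vector $p\mathbf 1$ contributes at most $p\sqrt n=\sqrt{dq}$.
- The coordinates $j\le dq^3$ of $\chi$ contribute at most $(p\,dq^3)^{1/2}=\sqrt{dq}$, by Cauchy–Schwarz.
- For $dq^3<j\le dq^4$, use (4) with $\eta=(dq^3)^{-1/2}$ and $s=\frac12\ln q$. The contribution is at most $\sqrt{dq}\,\big(1+2\Lambda/(d\ln q)\big)$.
- For $j>dq^4$, use (4) with $\eta=(dq^4)^{-1/2}$ and $s=1$. The contribution is at most $\sqrt{dq}\,\big(e+\Lambda/(d\sqrt q)\big)$.

Since $\sqrt q\ge\ln q$, Minkowski's inequality gives
$$\mathbb E\phi(x)^2\le dq\Big(6+\frac{3\Lambda}{d\ln q}\Big)^2. \tag{5}$$
On the other hand, $\mathbb E\|x\|^2\ge np=dq^3$. The result follows from $q^{-2}\lesssim(d/k)^{2/5}$ and $\ln q\gtrsim\ln(2k/d)$. ∎

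These matrices have at most $k$ columns, so they are separable and $N_k(M)=\|M\|_F^2$. With $d=1$, every core with at most $k^A$ rows explains an $O((1+A)^2k^{-2/5})$ fraction. With $d=\lceil\delta k\rceil$, for fixed $0<\delta<1$ and large $k$, even $2^{\delta k}$ rows explain only an $O(\delta^{2/5})$ fraction.

**Remark 1.** For a prescribed $r_1$, the example needs only $O(r_1n^3\ln n)$ rows. Bound (5) holds for every family of $r_1$ vectors that satisfy (3) for a common unit vector $y$. Between two such families at entrywise distance $\varepsilon$, the value $\phi(x)^2\in[0,n]$ changes by at most $4\varepsilon n^{3/2}/p$. So $\exp(O(r_1n\ln n))$ families approximate all the functions $\phi^2$ to within $1$.

Now sample $m$ rows independently. By Hoeffding's inequality, the empirical mean of each of these functions, and of $\|x\|^2$, is within $1$ of its expectation except with probability $2e^{-2m/n^2}$. A union bound with $m=O(r_1n^3\ln n)$ gives a matrix that satisfies Property 1 for this $r_1$.

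## 3 Properties of Randomly Sampled Cores

We use the notation
$$\sigma=\|M\|_2,\quad F=\|M\|_F^2,\quad \tau=F/\sigma^2,\quad F_4=\|MM^T\|_F^2,\quad F_6=\|MM^TM\|_F^2,$$
and $c_j=\|M(:,j)\|$. Note that $\tau\ge1$, $F_4\le\sigma^2F$ and $F_6\le\sigma^2F_4$.

We need two facts from Perron–Frobenius theory [12]. First, every nonnegative matrix $X$ has positive vectors $u,v$ with
$$Xv\le\|X\|_2\,u,\qquad X^Tu\le\|X\|_2\,v. \tag{6}$$
To obtain them, take a Perron vector of each irreducible block of $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Second, if $G$ is symmetric and nonnegative and $Gu\le\psi u$ for a positive $u$, then $\|G\|_2\le\psi$.

The next property simulates a random nonnegative rank-one matrix $fg^T$ through a core of $M$. The last term in the bound is the cost of the background that cannot be cancelled.

**Property 2 (Sampled Core).** Let $(f,g)$ be a random element of $\mathbb R_+^m\times\mathbb R_+^n$ with finitely many values. Put
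$$A=\mathbb E\|f\|^2,\quad B=\mathbb E\|g\|^2,\quad a=\|\mathbb Ef\|^2,\quad b=\|\mathbb Eg\|^2.$$
For an integer $1\le\ell\le k$, put $\nu=F_4/F^2+4\ell/(k\tau)$. Then
$$(\mathbb Ef^TMg)^2\lesssim C_k(M)\left[\frac{\mathbb E\big(\|f\|^2\|g\|^2\big)}{\ell}+\|\mathbb Efg^T\|_F^2+\nu AB+\frac{\ell(aB+Ab)+\ell^2ab}{\tau^2}\right]. \tag{7}$$

*Proof.* **Sampling one column.** Take $u,v$ from (6) for $M$, and let $s=\lfloor k/\ell\rfloor\ge k/(2\ell)$. Draw a column index $j$ with probability $c_j^2/F$. Given $j$, draw row indices $i_1,\dots,i_s$ independently from the distribution
$$\pi_{ij}=\frac12\left(\frac{M_{ij}^2}{c_j^2}+\frac{M_{ij}u_i}{(M^Tu)_j}\right).$$
Only positive entries are drawn, and sums involving $\pi_{ij}$ run over these entries. Define
$$\zeta=\frac{e_j}{c_j},\qquad \xi^{(t)}=\frac{M_{i_tj}}{c_j\pi_{i_tj}}\,e_{i_t},\qquad \xi=\frac1s\sum_{t=1}^s\xi^{(t)}.$$

We have $\mathbb E[\xi^{(t)}\mid j]=M(:,j)/c_j$. The first term of $\pi_{ij}$ gives $\sum_iM_{ij}^4/(c_j^4\pi_{ij})\le2$. By convexity of the square,
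$$\mathbb E\,\xi^TM\zeta=1,\qquad \mathbb E(\xi^TM\zeta)^2\le2. \tag{8}$$

The matrix $\mathbb E\,\xi^{(t)}\xi^{(t)T}$ is diagonal. By the second term of $\pi_{ij}$ and (6), its $i$th entry is
$$\frac1F\sum_j\frac{M_{ij}^2}{\pi_{ij}}\le\frac{2\sigma}{Fu_i}\sum_jM_{ij}v_j\le\frac2\tau.$$
Consequently,
$$\mathbb E\xi\xi^T\preceq\frac{2}{s\tau}I+\Big(1-\frac1s\Big)\frac{MM^T}F\preceq\frac2\tau I,\qquad \mathbb E\zeta\zeta^T\preceq\frac1FI. \tag{9}$$

**The approximation.** For $\alpha=1,\dots,\ell$, take copies $(\xi_\alpha,\zeta_\alpha)$ of $(\xi,\zeta)$ and $(f_\alpha,g_\alpha)$ of $(f,g)$, with all $2\ell$ pairs independent. Put $\Phi_{\alpha\beta}=\xi_\alpha^TM\zeta_\beta$ and
$$Y=\Big(\sum_\alpha f_\alpha\xi_\alpha^T\Big)M\Big(\sum_\beta\zeta_\beta g_\beta^T\Big)=\sum_{\alpha,\beta}\Phi_{\alpha\beta}f_\alpha g_\beta^T.$$
The outer factors are nonnegative and use at most $\ell s\le k$ rows and $\ell$ columns of $M$. Thus every nonnegative multiple of $Y$ is admissible for $C_k(M)$. Optimizing the multiple gives $\langle M,Y\rangle^2\le C_k(M)\|Y\|_F^2$. Keeping only the terms $\alpha=\beta$ in $\langle M,Y\rangle$ and using (8), we obtain
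$$\ell^2(\mathbb Ef^TMg)^2\le C_k(M)\,\mathbb E\|Y\|_F^2. \tag{10}$$

**The second moment.** Write $Y=Y_0+Y_1$, where $Y_0$ contains the terms $\alpha=\beta$. These terms are independent, so (8) gives
$$\mathbb E\|Y_0\|_F^2\le2\ell\,\mathbb E\big(\|f\|^2\|g\|^2\big)+\ell^2\|\mathbb Efg^T\|_F^2.$$

For $\mathcal I\subseteq\{1,\dots,\ell\}$, let $Y_{\mathcal I}$ be the sum of the terms with $\alpha\in\mathcal I$ and $\beta\notin\mathcal I$. The matrix $Y_1$ is four times the average of $Y_{\mathcal I}$ over all subsets. Hence $\mathbb E\|Y_1\|_F^2\le16\max_{\mathcal I}\mathbb E\|Y_{\mathcal I}\|_F^2$. By independence,
$$\mathbb E\|Y_{\mathcal I}\|_F^2=\sum_{\alpha,\alpha'\in\mathcal I}\ \sum_{\beta,\beta'\notin\mathcal I}\mathbb E[\Phi_{\alpha\beta}\Phi_{\alpha'\beta'}]\;\mathbb E\langle f_\alpha,f_{\alpha'}\rangle\;\mathbb E\langle g_\beta,g_{\beta'}\rangle,$$
where
$$\mathbb E[\Phi_{\alpha\beta}\Phi_{\alpha'\beta'}]=\operatorname{trace}\big(M^T\,\mathbb E[\xi_\alpha\xi_{\alpha'}^T]\,M\,\mathbb E[\zeta_{\beta'}\zeta_\beta^T]\big).$$

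If $(\alpha,\beta)=(\alpha',\beta')$, then (9) bounds this trace by $2/(s\tau)+F_4/F^2\le\nu$. Otherwise one of the two moment matrices is $(\mathbb E\xi)(\mathbb E\xi)^T$ or $(\mathbb E\zeta)(\mathbb E\zeta)^T$. These have rank at most one and also satisfy the upper bounds in (9). The trace is then at most the spectral norm of the product, which is at most $2\sigma^2/(\tau F)=2/\tau^2$. Therefore
$$\mathbb E\|Y_{\mathcal I}\|_F^2\le\ell^2\nu AB+\frac2{\tau^2}\big(\ell^3(aB+Ab)+\ell^4ab\big).$$
Substituting these bounds in (10) and dividing by $\ell^2$ proves (7). ∎

To use (7), we must control $F_4$. We do so by applying (7) to the columns of $M$ themselves.

**Property 3 (Fourth Moment).** Every nonnegative $M$ satisfies
$$\frac{F_4}{F^2}\lesssim\frac1k+\frac{C_k(M)^2}{F^2}.$$

*Proof.* If $\tau>k$, then $F_4/F^2\le1/\tau<1/k$.

Otherwise take $\ell=\lceil\tau\rceil$, so that $\ell\le\min\{k,2\tau\}$ and $\nu\le5/\tau$. Let $f=M(:,j)/c_j$ with probability $c_j^2/F$, and let $g=M^Tf$. Then $\|f\|=1$ and $\mathbb Eff^T=MM^T/F$. It follows that
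$$\mathbb Ef^TMg=B=\frac{F_4}F,\qquad \|\mathbb Efg^T\|_F^2=\frac{F_6}{F^2}\le\frac B\tau,\qquad a\le\frac1\tau,\qquad b\le B.$$
Every term in the bracket of (7) is $O(B/\tau)$. Hence $C_k(M)\gtrsim B\tau=F_4/\sigma^2$, and (2) gives $F_4\lesssim C_k(M)^2$. ∎

We will draw $(f,g)$ from an optimal NMF. One exists because matrices of nonnegative rank at most $k$ form a closed set. To make $a$ and $b$ small, we select terms that overlap little.

**Property 4 (Overlaps in an Optimal NMF).** Scale $M$ so that $N_k(M)=k$. Let $L=\sum_t\lambda_tw_th_t^T$ be an optimal NMF with at most $k$ terms, where $\lambda_t>0$ and $w_t,h_t$ are nonnegative unit vectors. Put $\psi=\|L\|_2$. Then $\|L\|_F^2=k$ and $\sum_t\lambda_t\le k$. Moreover, there is a set $R$ of terms such that $x=\sum_{t\in R}\lambda_tw_t$ and $y=\sum_{t\in R}\lambda_th_t$ satisfy
$$\sum_{t\in R}\lambda_tw_t^TMh_t\ge\frac k4,\qquad \|x\|^2+\|y\|^2\le5k\psi\sigma,\qquad \|x\|^2\|y\|^2\le4k^2\psi^2\sqrt\sigma .$$

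*Proof.* Optimality under scaling of $L$ gives $\langle M,L\rangle=\|L\|_F^2=k$. The terms of $L$ have nonnegative inner products, so $\sum_t\lambda_t^2\le k$ and hence $\sum_t\lambda_t\le k$. Also $\sigma\ge1$ by (2).

If $h_t(j)>0$, optimality with respect to this entry gives $(M^Tw_t)_j=(L^Tw_t)_j\ge\lambda_th_t(j)$. Thus
$$\lambda_th_t\le M^Tw_t. \tag{11}$$

Take $u,v$ from (6) for $L$, and put $\rho_t=\langle h_t,v\rangle/\langle w_t,u\rangle>0$. Then
$$\Big(\sum_t\lambda_t\rho_tw_tw_t^T\Big)u=Lv\le\psi u,\qquad \Big(\sum_t\frac{\lambda_t}{\rho_t}h_th_t^T\Big)v=L^Tu\le\psi v.$$
Both matrices in parentheses therefore have norm at most $\psi$. Equivalently, for all real numbers $z_t$,
$$\Big\|\sum_tz_tw_t\Big\|^2\le\psi\sum_t\frac{z_t^2}{\lambda_t\rho_t},\qquad \Big\|\sum_tz_th_t\Big\|^2\le\psi\sum_t\frac{z_t^2\rho_t}{\lambda_t}. \tag{12}$$

We first show that every set $R$ satisfies
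$$\|y\|^2\le4k\psi\sigma. \tag{13}$$
By (12), the terms with $\lambda_t\rho_t\le\sigma$ contribute to $y$ a vector of squared norm at most $k\psi\sigma$. For the remaining terms, (12) gives $\|\sum w_t\|^2\le k\psi/\sigma$. By (11), their contribution also has squared norm at most $k\psi\sigma$. This proves (13).

The statement is symmetric under transposition, which replaces $\rho_t$ by $1/\rho_t$. We may thus assume that the terms with $\rho_t\ge1$ carry at least half of $\langle M,L\rangle$. One of the following two sets then carries at least a quarter.

**Case 1:** $R=\{t:1\le\rho_t\le\sqrt\sigma\}$. By (12), $\|x\|^2\le k\psi$ and $\|y\|^2\le k\psi\sqrt\sigma$.

**Case 2:** $R=\{t:\rho_t>\sqrt\sigma\}$. By (12) and (13), $\|x\|^2\le k\psi/\sqrt\sigma$ and $\|y\|^2\le4k\psi\sigma$.

Since $\sigma\ge1$, the claimed bounds hold in both cases. ∎

**Property 5 (Approximation Guarantee).** Let $M$ be nonnegative, let $L$ be an optimal NMF with at most $k$ terms, and put $\kappa=\max\{1,\|L\|_2/\|M\|_2\}$. Then
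$$C_k(M)\gtrsim\max\big\{\kappa^{-1/5}k^{-2/5},\ k^{-4/9}\big\}\,N_k(M).$$

*Proof.* Scale $M$ so that $N_k(M)=k$, and write $V=C_k(M)$. We have $F\ge k$, and (2) gives $1\le\sigma^2\le V$. Hence $1/\tau\le V/k$.

Take $R$ from Property 4. Let $(f,g)=(w_t,h_t)$ with probability $\lambda_t/k$ for $t\in R$, and let $(f,g)=(0,0)$ with the remaining probability. Then $\|f\|,\|g\|\le1$ and
$$\mathbb Ef^TMg\ge\frac14,\qquad \|\mathbb Efg^T\|_F^2\le\frac1k,\qquad a+b\le\frac{5\psi\sigma}k,\qquad ab\le\frac{4\psi^2\sqrt\sigma}{k^2}.$$
By Properties 2 and 3, there is an absolute constant $\gamma\ge1$ such that, for all $1\le\ell\le k$,
$$1\le\gamma V\left[\frac1\ell+\frac1k+\frac{V^2+\ell V}{k^2}+\frac{\ell V^2\psi\sigma}{k^3}+\frac{\ell^2V^2\psi^2\sqrt\sigma}{k^4}\right].$$

Choose $\ell=\lceil2\gamma V\rceil\lesssim V$. If $\ell>k$, then $V\gtrsim k$ and we are done. Otherwise the first term contributes at most $1/2$, and so
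$$1\lesssim\frac Vk+\frac{V^3}{k^2}+\frac{V^4\psi\sigma}{k^3}+\frac{V^5\psi^2\sqrt\sigma}{k^4}.$$
If one of the first two terms is the largest, then $V\gtrsim k^{2/3}$, which suffices. Otherwise, using $\sigma\le\sqrt V$,
$$V^{9/2}\psi\gtrsim k^3\qquad\text{or}\qquad V^{21/4}\psi^2\gtrsim k^4. \tag{14}$$

Substituting $\psi\le\|L\|_F=\sqrt k$ in (14) gives $V\gtrsim k^{5/9}$ or $V\gtrsim k^{4/7}$. In either case $V/k\gtrsim k^{-4/9}$.

Substituting $\psi\le\kappa\sqrt V$ instead gives
$$V\gtrsim\kappa^{-1/5}k^{3/5}\qquad\text{or}\qquad V\gtrsim\kappa^{-1/5}k^{3/5}(k/\kappa^3)^{1/25}.$$
This proves the remaining bound when $\kappa\le k^{1/3}$. For larger $\kappa$ we have $\kappa^{-1/5}k^{3/5}\le k^{8/15}\le k^{5/9}$, so the bound already obtained implies it. ∎

The number $\kappa$ is bounded whenever the NMF residual has spectral norm $O(\|M\|_2)$, however large its Frobenius norm. In the exact case we obtain the following.

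**Property 6 (Sharp Order).** Over nonzero matrices of nonnegative rank at most $k$,
$$\inf_M\frac{C_k(M)}{\|M\|_F^2}=\Theta(k^{-2/5}).$$
The same order holds if cores may have up to $k^A$ rows and columns, for any fixed $A\ge1$, with constants depending on $A$.

*Proof.* Apply Property 5 with $L=M$, and Property 1 with $d=1$. ∎

**Remark 2.** A co-$(r_1,r_2)$-separable matrix with $\min\{r_1,r_2\}\le k$ has nonnegative rank at most $k$. The matrices of Property 1 belong to this class, with the whole matrix as core. So Property 6 also gives the sharp cost, for free factors, of shrinking an exact rectangular core to a square one. This quantifies [4, Remark 2].

### 3.1 Identity Constraints

Property 1 also limits $C_k^{\rm id}$, since $C_k^{\rm id}\le C_k$. For matrices of the shape used there, it is again sharp.

**Property 7 (Identity Constraints).** If a nonnegative matrix $M$ has at most $k$ columns, then $C_k^{\rm id}(M)\gtrsim k^{-2/5}\|M\|_F^2$.

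*Proof.* Scale $M$ so that $F=k$, and write $V=C_k^{\rm id}(M)$. We first show that every column submatrix $N=M(:,\mathcal K_2)$ and every $P\in\mathbb R_+^{m\times m}$ satisfy
$$\langle N,PN\rangle^2\le V\big(\|PN\|_F^2+\|P\|_F^2\big). \tag{15}$$

For $P\ne0$, draw $k$ indices independently with probabilities $\pi_i=\|P(:,i)\|^2/\|P\|_F^2$. Let $Y$ be the average of the corresponding matrices $P(:,i)N(i,:)/\pi_i$. Then
$$\mathbb EY=PN,\qquad \mathbb E\|Y\|_F^2\le\|PN\|_F^2+\|P\|_F^2\|N\|_F^2/k.$$
Every nonnegative multiple of $Y$ has the form $P_1N(\mathcal K_1,:)$ with $P_1\ge0$ and $|\mathcal K_1|\le k$. Resetting $P_1(\mathcal K_1,:)$ to $I$ reproduces those rows of $N$ exactly, so it cannot increase the error. Take $P_2$ to be the identity on $\mathcal K_2$ and zero elsewhere. This shows that $\langle N,Y\rangle^2\le V\|Y\|_F^2$. Taking expectations and using $\|N\|_F^2\le k$ gives (15).

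Apply (15) with $N=M$ and $P=MM^T$. Since $F_6\le F_4^{3/2}$ and $F_4\ge F^2/k\ge1$, we get $F_4^2\le2VF_4^{3/2}$. Hence
$$F_4\le4V^2,\qquad F_6\le8V^3.$$

We may assume $V\le k^{3/5}$. Put $\theta=k^{-2/5}$, and form $\mathcal K_2$ by keeping each column with $c_j^2\ge1/2$ independently with probability $\theta$. Let $w_j=M(:,j)/c_j$, $G_{ij}=\langle w_i,w_j\rangle$ and $P=\sum_{j\in\mathcal K_2}w_jw_j^T$. The eligible columns carry at least half of $F$, so
$$\mathbb E\langle N,PN\rangle\ge\mathbb E\|N\|_F^2\ge\theta k/2.$$
Moreover,
$$\|PN\|_F^2=\sum_{h,i,j\in\mathcal K_2}c_j^2G_{jh}G_{hi}G_{ij}.$$
The terms with $h=j$ show that $\|P\|_F^2\le2\|PN\|_F^2$. Group the triples by their number of distinct indices, and use $1\le2c_i^2$ for eligible columns. This gives
$$\mathbb E\|PN\|_F^2\le\theta k+6\theta^2F_4+4\theta^3F_6\le57k^{3/5}.$$
Taking expectations in (15) yields $k^{6/5}/4\le171\,Vk^{3/5}$, as required. ∎

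## 4 The Relationships with Other Matrix Factorizations

Separable NMF, generalized separable NMF [13] and CUR all produce matrices of the form
$$Y=M(:,\mathcal K_2)Z_2+Z_1M(\mathcal K_1,:). \tag{16}$$
None of them has a guarantee like Property 5 that is independent of the dimensions. The example is an identity plus a rank-one matrix, a type familiar from lower bounds for column selection [7, 14].

**Property 8 (Column–Row Models).** Let $M=I_n+n^{-3/4}\mathbf 1\mathbf 1^T$. Then $C_1(M)\ge\sqrt n$. Every matrix (16), even with signed $Z_1$ and $Z_2$, explains energy at most $17(|\mathcal K_1|+|\mathcal K_2|)$.

*Proof.* Here $\sigma=1+n^{1/4}$, so the first claim follows from (2).

Let $\Pi_2$ and $\Pi_1$ be the orthogonal projections onto the spans of the selected columns and rows. Since $(I-\Pi_2)Y(I-\Pi_1)=0$, the explained energy is at most $\|\Pi_2M\|_F^2+\|M\Pi_1\|_F^2$.

Put $u=\mathbf 1/\sqrt n$, so that $MM^T=I+(\sigma^2-1)uu^T$. If $x$ is supported on $\mathcal K_2$, then $\|Mx\|\ge\|x\|$ and $|\langle u,Mx\rangle|\le\sigma\sqrt{|\mathcal K_2|/n}\,\|x\|$. Hence $\|\Pi_2u\|^2\le\sigma^2|\mathcal K_2|/n$, and
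$$\|\Pi_2M\|_F^2\le(1+\sigma^4/n)|\mathcal K_2|\le17|\mathcal K_2|.$$
The same argument applies to the rows. ∎

Thus CoS-NMF with free factors can beat these models by an unbounded factor. In the other direction, separable NMF fits the matrices of Property 1 exactly, while CoS-NMF loses a factor of order $k^{2/5}$.

## 5 Conclusion

We have measured the worst-case price of using a submatrix of the data as the core of a nonnegative factorization. With free factors, a $k\times k$ core explains a fraction of order $k^{-2/5}$ of the worst matrix of nonnegative rank at most $k$, and polynomially larger cores do not improve this order. The close agreement between CoS-NMF and NMF observed in [4] therefore cannot extend to a constant-factor guarantee for all $k$.

Two questions remain open. For arbitrary nonnegative data, the worst-case exponent lies between $2/5$ and $4/9$. Any example beyond $2/5$ must have optimal NMFs whose spectral norm far exceeds that of the data. Under the identity constraints, we do not know whether the order $k^{-2/5}$ extends from matrices with at most $k$ columns to all matrices of nonnegative rank at most $k$.
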